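\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\St}{\mathrm{St}}
\newcommand{\NS}{\operatorname{NSOrth}}
\newcommand{\Polar}{\operatorname{Polar}}
\newcommand{\grad}{\operatorname{grad}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\ii}{\mathrm{i}}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\title{Learning Hidden Quantum Markov Models to Stationarity
in Polynomial Time without Smoothness or Variance Assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

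\begin{document}
\maketitle

\begin{abstract}
Hidden quantum Markov models (HQMMs) are trained by minimizing a negative
log-likelihood over a complex Stiefel manifold. Ning (2026) proved a
finite-time stationarity bound for the training algorithm NS-RIS, assuming a
Lipschitz gradient, bounded gradient variance, and accurate Newton--Schulz
iterations. We show that the first assumption fails for every data set, and
that NS-RIS can reach a point of infinite loss. We then remove all three
assumptions by modifying the algorithm. A perturbed mini-batch version of
NS-RIS satisfies an explicit stationarity bound for the unregularized loss,
on arbitrary data and from any starting model of finite loss. Its output is
feasible to a prescribed tolerance, and its sample complexity is polynomial
and independent of the number of training sequences. A second, full-batch
method is exactly feasible, monotone, and free of tuning parameters. For $N$
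sequences of length at most $T$ and initial loss $F_0$, it finds a model whose
Riemannian gradient has nuclear norm at most $\epsilon$ within
$\lceil 25NT^2F_0/\epsilon^2\rceil$ iterations, whatever the latent dimension
and Kraus rank. Both proofs replace smoothness by the fact that an HQMM
likelihood is the squared norm of a holomorphic polynomial.
\end{abstract}

\tableofcontents

\section{Introduction}

A hidden Markov model explains a sequence of symbols through a latent
probability vector that is updated after each observation. A hidden quantum
Markov model (HQMM) uses a density matrix as its latent state and updates it
with Kraus operators \citep{monras}. Likelihood-based training of HQMMs was
developed by \citet{srinivasan} and \citet{adhikary}. It amounts to
minimizing the negative log-likelihood $F$ over a complex Stiefel manifold.

\citet{ning} proposed NS-RIS, which combines the orthogonalized search
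direction of Muon \citep{jordan} with a Newton--Schulz retraction, and gave
the first finite-time analysis of HQMM training. Apart from momentum terms
and a factor for the Newton--Schulz accuracy, Theorem~1 of that paper bounds
the average expected nuclear norm of the Riemannian gradient over $K$ steps
by a multiple of
\begin{equation}\label{eq:ning}
 \frac{F(\Gamma_0)-F^*}{\eta K}+L_R\eta+\frac{\sqrt n\,\sigma}{\sqrt b}
 +\frac{G_1\bar\rho_K+L_R\bar q_K}{\eta}.
\end{equation}
Here $\Gamma_0$ is the starting point, $F^*$ is a lower bound on $F$, $\eta$
is the stepsize, $b$ is the batch size, and $n$ is the latent dimension. The
constants $G_1$, $L_R$ and $\sigma^2$ bound the gradient, its Lipschitz
constant and its variance. They are assumed finite. The retraction residuals
$\bar\rho_K$ and $\bar q_K$ are not estimated.

Much is now known for general smooth objectives. Spectral descent on manifolds
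is analyzed by \citet{yanglai}, \citet{imuon} and \citet{solonko}.
\citet{suhuang} show that one Newton--Schulz iteration suffices as a
retraction, \citet{zeng} treat infeasible orthogonalized momentum methods,
and \citet{yuan} use variance reduction on the Stiefel manifold. Without
constraints, tight complexities under heavy-tailed noise are due to
\citet{zhanglin} and \citet{hubler}. All these rates involve a smoothness
constant. \citet{peng} allow the curvature to grow linearly with the
gradient, and \citet{litsuchiya} treat nonsmooth objectives under a relaxed
stationarity criterion.

The difficulty is that the HQMM loss has no smoothness constant. Near a zero
of the likelihood it can behave like $-\log|z|^2$, whose gradient is unbounded
and whose curvature is quadratic in the gradient. \citet{bendov} regularize
such singularities for tensor-network Born machines, and \citet{grohs} study
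the heavy tails that zeros cause in variational Monte Carlo. To our knowledge,
no polynomial stationarity bound was known for the HQMM loss itself.

This paper proves two such bounds, with no hypothesis on the data. Our
contributions are these.
\begin{itemize}
\item Proposition~\ref{prop:fail} shows that $G_1=\infty$ for every data set.
Restricting to the initial sublevel set can leave constants exponential in
the sequence length. Moreover, NS-RIS can reach infinite loss, so the
algorithm has to be changed along with the analysis.
\item Theorem~\ref{thm:stoch} is an unconditional counterpart of
\eqref{eq:ning} for a perturbed mini-batch version of NS-RIS. The smoothness,
variance and Newton--Schulz assumptions are removed, as are the retraction
residuals. Every constant is explicit, and the number $N$ of training
sequences does not enter. The bound is on the gradient of the original loss
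at the returned point, which is feasible to a prescribed tolerance.
\item Theorem~\ref{thm:circle} gives exact feasibility and a monotone
likelihood when full passes over the data are allowed. The number of
iterations is $O(NT^2F(\Gamma_0)\epsilon^{-2})$ for sequences of length at
most $T$. It does not depend on the size of the model.
\end{itemize}

The main new estimate is Lemma~\ref{lem:gain}. Random perturbation can only
increase the expected log-likelihood, because the log-likelihood is
subharmonic. The lemma shows that this increase pays for the whole difference
between the true gradient and the smoothed one. Randomized smoothing itself is
standard \citep{nesterov}. We take the noise law from differential privacy
\citep{chaudhuri}, the geometric stopping time from \citet{leijordan}, and the
use of a penalty in place of a retraction from the landing method
\citep{ablin}.

Theorem~\ref{thm:circle} uses the classical Bernstein--Szeg\H{o} inequality
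\citep{szego} as a descent lemma for the log-likelihood. Its search direction
is a complex analogue of the one in \citet{solonko}. Line searches exploiting
periodicity appear in \citet{abrudan} and \citet{nakanishi}.

Section~\ref{sec:model} describes the loss and its singularities.
Section~\ref{sec:main} gives the algorithms and their guarantees, and
Section~\ref{sec:conclusion} lists what remains open. All proofs are in
Appendix~\ref{sec:proofs}.

\section{HQMMs and Their Likelihood}\label{sec:model}

Subsection~\ref{sec:hqmm} fixes notation, and Subsection~\ref{sec:sing}
explains why the smooth theory does not apply.

\subsection{Hidden Quantum Markov Models}\label{sec:hqmm}

Fix an alphabet size $s\ge2$, a Kraus rank $w$, and an $n\times n$ density
matrix $\rho_0$. Stack the Kraus operators $K_{y,q}\in\C^{n\times n}$, for
$y\le s$ and $q\le w$, into $\Gamma\in\C^{p\times n}$, where $p=swn$. The model
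is trace-preserving exactly when $\Gamma$ belongs to
$\St(p,n)=\{\Gamma:\Gamma^\dagger\Gamma=\I_n\}$.

We write $\|\cdot\|_1$, $\|\cdot\|_F$ and $\|\cdot\|_\infty$ for the nuclear,
Frobenius and operator norms. Gradients refer to the inner product
$\langle X,Y\rangle=\operatorname{Re}\tr(X^\dagger Y)$, which identifies
$\C^{p\times n}$ with $\R^d$ for
\[
 d=2pn\ge4 .
\]
The projection onto the tangent space at $Q\in\St(p,n)$ is
$\Pi_Q(G)=G-\frac12Q(G^\dagger Q+Q^\dagger G)$. It satisfies
$\|\Pi_Q(G)\|_1\le2\|G\|_1$, and $\Pi_Q(QS)=0$ for Hermitian $S$.

For a sequence $B=(y_1,\dots,y_t)$, let $\Psi(\Gamma;B)$ be the vector that
lists the entries of all the matrices
$K_{y_t,q_t}\cdots K_{y_1,q_1}\rho_0^{1/2}$, for $q_1,\dots,q_t\le w$. Given
training sequences $B_1,\dots,B_N$ with lengths between $1$ and $T$, the
likelihood and the loss are
\[
 P(\Gamma;B)=\|\Psi(\Gamma;B)\|^2,\qquad
 L(\Gamma;B)=-\log P(\Gamma;B),\qquad
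 F(\Gamma)=\frac1N\sum_{i=1}^NL(\Gamma;B_i).
\]
These formulas define $F$ on all of $\C^{p\times n}$, with values in
$(-\infty,+\infty]$. The vector $\Psi$ is used only in proofs. One computes
$L$ and $\nabla L$ by the usual forward and backward recursions.

We need three properties.
\begin{itemize}
\item[(P1)] The entries of $\Psi(\cdot;B)$ are homogeneous holomorphic
polynomials of degree $t\le T$.
\item[(P2)] The function $-F$ is subharmonic on $\R^d$. Indeed,
$\log\|\Psi\|=\sup_{\|v\|=1}\log|v^\dagger\Psi|$ is an upper semicontinuous
supremum of plurisubharmonic functions.
\item[(P3)] We have $P(\Gamma;B)\le\|\Gamma\|_\infty^{2t}$, because
$\sum_q\|K_{y,q}Z\|_F^2\le\|\Gamma\|_\infty^2\|Z\|_F^2$ for every $Z$. In
particular, $F\ge0$ on $\St(p,n)$.
\end{itemize}
Call a model \emph{uniform} if every $\sqrt{sw}\,K_{y,q}$ is unitary. Such a
model has $P(\Gamma;B)=s^{-t}$, so its loss is at most $T\log s$. It follows
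that $\{F=\infty\}$ is a proper algebraic subset of $\R^d$ and has measure
zero. Outside this set $F$ is smooth.

\subsection{Singularities of the Loss}\label{sec:sing}

With exact polar factors, NS-RIS starts from $M_0=0$ and iterates
\begin{equation}\label{eq:nsris}
 M_{k+1}=\beta M_k+(1-\beta)\Pi_{\Gamma_k}(G_k),\qquad
 \Gamma_{k+1}=\Polar\bigl(\Gamma_k-\eta\Polar(M_{k+1})\bigr),
\end{equation}
where $G_k$ averages $\nabla L(\Gamma_k;B)$ over $b$ independent uniform draws
from the data. The next proposition is proved in Appendix~\ref{app:fail}.

\begin{proposition}\label{prop:fail}
\leavevmode
\begin{itemize}
\item[(i)] For every data set, $F$ takes the value $+\infty$ on $\St(p,n)$,
and its Riemannian gradient is unbounded on $\St(p,n)\cap\{F<\infty\}$.
\item[(ii)] For every $T\ge4$ there are a data set and a feasible point with
$F\le T\log s$ at which the Riemannian gradient has norm at least
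$2^{(T-1)/2}$.
\item[(iii)] There is a data set with the following property. For all
$\eta\in(0,1/10]$, $\beta\in[0,1)$ and $b\ge1$, there is a feasible
$\Gamma_0$ with $F(\Gamma_0)\le2$ from which \eqref{eq:nsris} reaches a point
of infinite loss within $2/\eta$ steps with positive probability.
\end{itemize}
\end{proposition}

\section{HQMM Learning without Regularity Assumptions}\label{sec:main}

The two methods are defined in Subsection~\ref{sec:algs}, and their
guarantees are stated in Subsection~\ref{sec:guarantees}.

\subsection{The Algorithms}\label{sec:algs}

\subsubsection{Perturbed Mini-Batch Update}

We use the cubic Newton--Schulz map
$\mathcal N(Z)=\frac12Z(3\I_n-Z^\dagger Z)$. Let $\NS(M)$ be the result of
applying it $T_{\mathrm{NS}}=\lceil2\log_2n\rceil$ times to $M/\|M\|_F$, and
let $\NS(0)=0$. Infeasibility is penalized by
\[
 \Lambda(\Gamma)=\sqrt{1+\|\Gamma^\dagger\Gamma-\I_n\|_F^2}-1,\qquad
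 \nabla\Lambda(\Gamma)
 =\frac{2\Gamma(\Gamma^\dagger\Gamma-\I_n)}{1+\Lambda(\Gamma)}
 =\frac{4(\Gamma-\mathcal N(\Gamma))}{1+\Lambda(\Gamma)} .
\]
The perturbations have density $\phi(\xi)\propto e^{-\|\xi\|_F/r}$ on $\R^d$.
Thus $\xi$ has a uniform direction, and $\|\xi\|_F$ has the Gamma law with
shape $d$ and scale $r$.

Algorithm~\ref{alg:stoch} keeps the orthogonalized mini-batch step of NS-RIS
and needs no matrix decomposition. The retraction is replaced by one
Newton--Schulz correction inside the search direction. Momentum is omitted,
and each step is perturbed.

\begin{algorithm}[ht]
\caption{Perturbed NS-RIS}\label{alg:stoch}
\begin{algorithmic}[1]
\Require $\Gamma_0\in\St(p,n)$, stepsize $\eta$, penalty $\lambda$, batch size
$b$, mean run length $K$
\State Set $r=2(d+1)\sqrt n\,\eta$; let $\xi_0,\xi_1,\dots$ be independent
with density $\phi$
\State Draw $\tau$ independently, with $\Pr(\tau=k)=K^{-1}(1-1/K)^{k-1}$ for
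$k\ge1$
\State $\Gamma_1\gets\Gamma_0+\xi_0$
\For{$k=1,\dots,\tau-1$}
\State $G_k\gets$ average of $\nabla L(\Gamma_k;B)$ over $b$ independent
uniform draws $B$ from the data
\State $M_k\gets G_k+\lambda\nabla\Lambda(\Gamma_k)$
\State $\Gamma_{k+1}\gets\Gamma_k-\eta\NS(M_k)+\xi_k$
\EndFor
\State \Return $\Gamma_\tau$
\end{algorithmic}
\end{algorithm}

\subsubsection{Circle Search}

If $Q$ is an orthogonal projector on $\C^p$ and $|z|=1$, then $\I_p+(z-1)Q$ is
unitary. Hence $z\mapsto\Gamma+(z-1)Q\Gamma$ traces a circle inside
$\St(p,n)$, and no retraction is needed. Algorithm~\ref{alg:circle} chooses
such a circle from the gradient and tests $NT$ explicit points on it.

\begin{algorithm}[ht]
\caption{Circle Search}\label{alg:circle}
\begin{algorithmic}[1]
\Require $\Gamma_0\in\St(p,n)$
\For{$k=0,1,\dots$}
\State $G\gets\nabla F(\Gamma_k)$ and
$A\gets\frac{\ii}{2}(G\Gamma_k^\dagger-\Gamma_kG^\dagger)$
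\State $Q\gets$ spectral projector of the Hermitian matrix $A$ for its
positive eigenvalues
\State $\alpha\gets\arctan(\tr(QA)/T)$
\State $z_j\gets\exp\bigl(2\ii(\alpha+\pi j)/(NT)\bigr)$ for
$j=0,\dots,NT-1$
\State $\Gamma_{k+1}\gets$ a minimizer of $F$ among the points
$\Gamma_k+(z_j-1)Q\Gamma_k$
\EndFor
\end{algorithmic}
\end{algorithm}

Since $A$ has rank at most $2n$, finding $Q$ reduces to a Hermitian
eigenproblem of size at most $2n$. By (P1), each sequence likelihood on the
circle is a trigonometric polynomial of degree at most $T$, so it is
determined by $2T+1$ values. The search therefore takes $2T+1$ passes over the
data and $O(N^2T^2)$ further scalar operations. We count operations in exact
arithmetic throughout.

\subsection{Mathematical Guarantees}\label{sec:guarantees}

Like those of NS-RIS with finitely many Newton--Schulz iterations, the
iterates of Algorithm~\ref{alg:stoch} are not exactly feasible. We therefore
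bound the constraint violation as well as the following gradient.

\begin{definition}\label{def:grad}
If $\Gamma$ has full column rank and $F(\Gamma)<\infty$, set
\[
 \grad F(\Gamma)=\Pi_{\Polar(\Gamma)}\bigl(\nabla F(\Gamma)\bigr),\qquad
 \Polar(\Gamma)=\Gamma(\Gamma^\dagger\Gamma)^{-1/2}.
\]
On $\St(p,n)$ this is the Riemannian gradient.
\end{definition}

Our first theorem covers the mini-batch method. Appendix~\ref{app:stoch}
contains its proof.

\begin{theorem}\label{thm:stoch}
Take any data set and any $\Gamma_0\in\St(p,n)$ with $F(\Gamma_0)<\infty$. Run
Algorithm~\ref{alg:stoch} with $\eta,\lambda>0$, $b\ge1$ and $K\ge4$, and put
\[
 D=F(\Gamma_0)+\frac{T^2}{\lambda},\qquad
 \mathcal E=32\lambda nd^4\eta^2+2T\sqrt{\frac{\log(eb)}{b}} .
\]
Then
\begin{align}
 \E\|\grad F(\Gamma_\tau)\|_1
 &\le\frac{8D}{\eta K}+256\lambda nd^4\eta
   +\frac{16T}{\eta}\sqrt{\frac{\log(eb)}{b}},\label{eq:grad}\\
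 \E\Lambda(\Gamma_\tau)&\le\frac{2(D+K\mathcal E)}{\lambda},\label{eq:feas}\\
 \E F(\Gamma_\tau)&\le F(\Gamma_0)+K\mathcal E.\label{eq:loss}
\end{align}
In particular, let $\epsilon,\delta,\gamma\in(0,1]$ and $H\ge F(\Gamma_0)+2$,
and choose
\[
 \lambda=\max\Bigl\{T^2,\frac{6H}{\delta^2}\Bigr\},\quad
 K=\Bigl\lceil\frac{2^{12}H^2\lambda nd^4}{\gamma\epsilon^2}\Bigr\rceil,\quad
 \eta=\sqrt{\frac{\gamma}{64\lambda nd^4K}},\quad
 \frac{b}{\log(eb)}\ge\Bigl(\frac{4TK}{\gamma}\Bigr)^2 .
\]
Then
\[
 \E\|\grad F(\Gamma_\tau)\|_1\le\epsilon,\qquad
 \E\|\Gamma_\tau^\dagger\Gamma_\tau-\I_n\|_F\le\delta,\qquad
 \E F(\Gamma_\tau)\le F(\Gamma_0)+\gamma .
\]
\end{theorem}

\begin{remark}[Reading the mini-batch bound]
The three terms of \eqref{eq:grad} correspond to the first three terms of
\eqref{eq:ning}. With the smallest admissible $b$, the expected number of
sampled sequences is at most $Kb=\widetilde O(T^2K^3/\gamma^2)$. From a uniform
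start one may take $H=T\log s+2$, and this number is then polynomial in
$n,s,w,T,1/\epsilon,1/\delta,1/\gamma$. The exponents are large and we do not
claim that they are optimal. The proof does not use equal weights on the
sequences. It therefore also covers the population loss of any distribution
on sequences of length at most $T$, sampled in a stream.
\end{remark}

\begin{remark}[Extracting a valid model]
Divide the output $\Gamma$ by $\|\Gamma\|_\infty$ and give one symbol the extra
Kraus operator $(\I_n-\Gamma^\dagger\Gamma/\|\Gamma\|_\infty^2)^{1/2}$. The
result is a trace-preserving HQMM with loss at most
$F(\Gamma)+T\|\Gamma^\dagger\Gamma-\I_n\|_F$. Theorem~\ref{thm:stoch} makes no
claim about the gradient at this model or at $\Polar(\Gamma)$.
\end{remark}

Our second theorem gives stationarity on the manifold itself. It is proved in
Appendix~\ref{app:circle}.

\begin{theorem}\label{thm:circle}
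Take any data set and any $\Gamma_0\in\St(p,n)$ with $F(\Gamma_0)<\infty$, and
let $F^*=\min_{\St(p,n)}F\ge0$. The iterates of Algorithm~\ref{alg:circle} lie
in $\St(p,n)$ and satisfy
\begin{equation}\label{eq:onestep}
 F(\Gamma_{k+1})\le F(\Gamma_k)
 -\frac1N\log\Bigl(1+\frac{\|\grad F(\Gamma_k)\|_1^2}{16T^2}\Bigr).
\end{equation}
Consequently $\grad F(\Gamma_k)\to0$, and for every $K\ge1$,
\begin{equation}\label{eq:rate}
 \frac1K\sum_{k=0}^{K-1}\min\bigl\{\|\grad F(\Gamma_k)\|_1,\,4T\bigr\}
 \le5T\sqrt{\frac{N(F(\Gamma_0)-F^*)}{K}} .
\end{equation}
In particular, for $0<\epsilon<4T$ there is an index
$k\le\lceil25NT^2F(\Gamma_0)/\epsilon^2\rceil$ with
$\|\grad F(\Gamma_k)\|_1\le\epsilon$.
\end{theorem}

\begin{remark}[Use as a safeguard]
From a uniform start the iteration bound is
$\lceil25NT^3\log(s)/\epsilon^2\rceil$, for all $n$ and $w$. Inequality
\eqref{eq:onestep} holds at every feasible point of finite loss. The guarantee
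thus survives if any feasible move that does not increase $F$ is inserted
between iterations. One such move is an epoch of NS-RIS, followed by exact
projection and accepted only when it lowers the loss.
\end{remark}

\begin{remark}[Why the loss bounds matter]
Finding some stationary point is trivial. If $\hat p_y$ are the empirical
symbol frequencies, the memoryless model $K_{y,q}=\sqrt{\hat p_y/w}\,\I_n$ has
$\nabla F$ equal to a real multiple of $\Gamma\rho_0$, which is normal to the
manifold. Both theorems give stationarity while preserving the likelihood of
an arbitrary starting model: exactly in Theorem~\ref{thm:circle}, and up to
$\gamma$ in expected loss in Theorem~\ref{thm:stoch}.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

The HQMM loss violates the smoothness hypothesis of earlier finite-time
analyses, yet it can be driven to stationarity in polynomially many
operations on every data set. Subharmonicity gives a mini-batch guarantee
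independent of $N$. The bounded degree of the likelihood on circles gives an
exactly feasible guarantee independent of the model size.

These are first-order results and do not imply global optimality. We have not
tested the algorithms numerically. It remains open whether exact feasibility
and a polynomial sample complexity independent of $N$ can be achieved
together, and how far the exponents in Theorem~\ref{thm:stoch} can be lowered.

\appendix
\section{Proofs}\label{sec:proofs}

The three subsections treat Proposition~\ref{prop:fail},
Theorem~\ref{thm:stoch} and Theorem~\ref{thm:circle}. They can be read
independently.

\subsection{Proof of Proposition~\ref{prop:fail}}\label{app:fail}

\begin{proof}
(i) Let the symbol $y$ occur in the data and let $y'\ne y$. The model with
$K_{y',1}=\I_n$ and all other blocks zero is feasible and has infinite loss.
The complex Stiefel manifold is connected, so a smooth path joins a uniform
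model to this one. Along the path, $F$ tends to infinity as we approach the
first point where it is infinite. Its derivative along the path is therefore
unbounded.

For (ii) and (iii), take $n=w=1$ and $s=2$. Put
$\Gamma(\theta)=(\cos\theta,\sin\theta)^\top$ and
$v(\theta)=(-\sin\theta,\cos\theta)^\top$.

(ii) Use the single sequence $(1,\dots,1,2)$ of length $T$, whose likelihood
is $\cos^{2T-2}\theta\,\sin^2\theta$. Choose $\theta\in(0,\pi/2)$ with
$\sin^2\theta=2^{1-T}$. Since $T2^{1-T}\le\frac12$, Bernoulli's inequality
shows that the likelihood is at least $2^{-T}$. Also
\[
 \Bigl|\frac{d}{d\theta}F(\Gamma(\theta))\Bigr|
 =\frac{2(1-T\sin^2\theta)}{\sin\theta\cos\theta}\ge2^{(T-1)/2}.
\]

(iii) Use the two sequences $(1)$ and $(2)$. Then
$F(\Gamma(\theta))=-\log|\sin\theta\cos\theta|$, which is at most $2$ on
$[\pi/16,\pi/4]$. Start at an angle $\theta_0$ in this interval. With positive
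probability, the first $\lfloor2/\eta\rfloor$ batches contain only the
sequence $(1)$. We work on this event.

The projected batch gradient at $\Gamma(\theta)$ is $2\tan\theta\,v(\theta)$.
As long as $\theta_0>\dots>\theta_k>0$, it follows that
$\Polar(M_{k+1})=v(\theta_k+\psi)$ for some $\psi\in[0,\pi/4]$. Hence
$\Gamma_{k+1}=\Gamma(\theta_{k+1})$ with
\[
 \theta_k-\theta_{k+1}
 =\arctan\frac{\eta\cos\psi}{1+\eta\sin\psi}\in[\eta/2,\eta].
\]
Let $m(\theta_0)$ be the first $k$ with $\theta_k\le0$. Then
$\theta_0/\eta\le m(\theta_0)\le2\theta_0/\eta+1\le2/\eta$, and in particular
$m(\pi/16)<m(\pi/4)$. The iterates up to time $m$ depend continuously on
$\theta_0$. If $\theta_m<0$ held for every start, $m$ would be locally constant
on $[\pi/16,\pi/4]$ and thus constant. So some start gives $\theta_m=0$, where
$F=\infty$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:stoch}}\label{app:stoch}

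We let the iteration run forever and regard $\tau$ as an independent index.
Define
\[
 \Phi=F+\lambda\Lambda,\qquad u(x)=4\lambda\|x\|_F^2-\Phi(x),\qquad
 c=4\lambda\E\|\xi_0\|_F^2 .
\]
Since $\E\|\xi_0\|_F^2=d(d+1)r^2$ and $d\ge4$,
\begin{equation}\label{eq:c}
 c=16\lambda nd(d+1)^3\eta^2\le32\lambda nd^4\eta^2 .
\end{equation}
Call a probability density $\nu$ \emph{regular} if it is positive and
$\log\nu$ is $1/r$-Lipschitz for the Euclidean norm. Every mixture of
translates of $\phi$ is regular, so each $\Gamma_k$ with $k\ge1$ has a regular
density. In particular, the iterates almost surely have finite loss and full
column rank.

We use the following standard facts \citep[Chapter~III]{hormander}. A
subharmonic function $u\not\equiv-\infty$ on $\R^d$ belongs to
$W^{1,1}_{\mathrm{loc}}$, and its distributional Laplacian $\mu$ is a
nonnegative Radon measure. If $u(x)>-\infty$, Jensen's formula states that the
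mean of $u$ over the sphere of radius $R$ about $x$ equals
\begin{equation}\label{eq:jensen}
 u(x)+\int_0^R\frac{\mu(\{y:\|y-x\|_F<t\})}{\omega_dt^{d-1}}\,dt,
\end{equation}
where $\omega_d$ is the area of the unit sphere.

The first lemma takes the place of the Newton--Schulz accuracy assumption.

\begin{lemma}\label{lem:ns}
Every $M\in\C^{p\times n}$ satisfies $\|\NS(M)\|_\infty\le1$ and
$\langle M,\NS(M)\rangle\ge\frac12\|M\|_1$.
\end{lemma}

\begin{proof}
Assume $M\ne0$. The map $\mathcal N$ keeps singular vectors and applies
$f(x)=x(3-x^2)/2$ to singular values. This function maps $[0,1]$ into itself,
and $1-f(x)^2=(1-x^2)^2(1-x^2/4)\le(1-x^2)^2$. Let $\tilde f$ be its
$T_{\mathrm{NS}}$-fold iterate. As $2^{T_{\mathrm{NS}}}\ge n^2$, for
$x\in[0,1]$ we get
\[
 x(1-\tilde f(x))\le x(1-\tilde f(x)^2)\le xe^{-n^2x^2}
 \le\frac1{n\sqrt{2e}}\le\frac1{2n}.
\]
Summing over the $n$ singular values of $M/\|M\|_F$ gives
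$\|M\|_1-\langle M,\NS(M)\rangle\le\frac12\|M\|_F\le\frac12\|M\|_1$.
\end{proof}

The second lemma collects the properties of the penalized loss.

\begin{lemma}\label{lem:pen}
The function $u$ is subharmonic, and
$\Phi\ge\frac\lambda2\Lambda-T^2/\lambda$. Wherever $\grad F$ is defined,
$\|\grad F\|_1\le2\|\nabla\Phi\|_1$.
\end{lemma}

\begin{proof}
Put $E=\Gamma^\dagger\Gamma-\I_n$, so that
$\|\Gamma\|_\infty^2\le1+\|E\|_F$. The second derivative of $\|E\|_F^2$ in a
direction $V$ with $\|V\|_F=1$ is
\[
 2\|\Gamma^\dagger V+V^\dagger\Gamma\|_F^2+4\langle E,V^\dagger V\rangle
 \le8+12\|E\|_F .
\]
By concavity of the square root, the second derivative of $\Lambda$ is at most
$(4+6\|E\|_F)/\sqrt{1+\|E\|_F^2}\le\sqrt{52}<8$. Hence
$4\|\cdot\|_F^2-\Lambda$ is convex, and $u$ is subharmonic by (P2).

Write $\|E\|_F=\sinh a$ with $a\ge0$. Then $\Lambda=\cosh a-1\ge a^2/2$ and
$\log(1+\|E\|_F)\le a$. By (P3),
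\[
 -F\le Ta\le\frac{\lambda a^2}{4}+\frac{T^2}{\lambda}
 \le\frac\lambda2\Lambda+\frac{T^2}{\lambda}.
\]
Finally, $\nabla\Lambda(\Gamma)$ equals $\Polar(\Gamma)$ times a Hermitian
matrix. Thus $\grad F(\Gamma)=\Pi_{\Polar(\Gamma)}(\nabla\Phi(\Gamma))$.
\end{proof}

The third lemma takes the place of the variance assumption. It uses only the
degree of $\Psi$.

\begin{lemma}\label{lem:batch}
Let $X$ have a regular density. Let $G$ average $\nabla L(X;B)$ over $b$
independent draws from the data, made independently of $X$. Then
\[
 \E\|\nabla F(X)\|_1\le\frac{\sqrt2\,dT}{r},\qquad
 \E\|G-\nabla F(X)\|_1\le\frac{8dT}{3r}\sqrt{\frac{\log(eb)}{b}} .
\]
\end{lemma}

\begin{proof}
Fix $B$ and one complex entry $z$ of $X$, and condition on the other entries.
The conditional density $\nu$ of $z$ is regular on $\C$. For each $z_0$,
\[
 1\ge\nu(z_0)\int_\C e^{-|z-z_0|/r}\,dz=2\pi r^2\nu(z_0).
\]
Put $\sigma=\sqrt2\,T/r$. It follows that, for all $\zeta\in\C$ and $t>0$,
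\begin{equation}\label{eq:tail}
 \Pr\Bigl(\frac{2T}{|z-\zeta|}>t\Bigr)\le\min\{1,\sigma^2/t^2\}.
\end{equation}

As a function of $z$, the vector $\Psi(X;B)$ is a polynomial $\psi(z)$ of
degree at most $T$. It is nonzero for almost every value of the other entries.
The corresponding entry $Y$ of $\nabla L(X;B)$ has modulus
$2|\psi^\dagger\psi'|/\|\psi\|^2$. Let $v$ be a standard complex Gaussian
vector. Wherever $\psi(z)\ne0$,
\[
 \frac{\psi^\dagger\psi'}{\|\psi\|^2}
 =\E_v\frac{v^\dagger\psi'(z)}{v^\dagger\psi(z)}
 =\E_v\sum_l\frac1{z-\zeta_l(v)},
\]
where $\zeta_l(v)$ are the at most $T$ roots of $v^\dagger\psi$, with
multiplicity. For the first equality, split $\psi'$ into a multiple of $\psi$
and a vector $\psi^\perp$ orthogonal to $\psi$. The variable
$v^\dagger\psi^\perp$ is centered and independent of $v^\dagger\psi$, and
$1/|v^\dagger\psi|$ is integrable.

Thus $|Y|\le\E_v\frac1T\sum_l2T/|z-\zeta_l(v)|$. Let $\Theta$ be convex and
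nondecreasing with $\Theta(0)=0$. Jensen's inequality and \eqref{eq:tail} give
\[
 \E\Theta(|Y|)\le\int_0^\infty\Theta'(t)\min\{1,\sigma^2/t^2\}\,dt .
\]
This bound persists after averaging over the other entries and over $B$. Put
$R=\sigma\sqrt b$, and take $\Theta'(t)$ to be $1$, then
$\mathbf 1\{t>R\}$, then $2\min\{t,R\}$. We obtain
\[
 \E|Y|\le2\sigma,\qquad \E(|Y|-R)_+\le\frac{\sigma}{\sqrt b},\qquad
 \E\min\{|Y|,R\}^2\le\sigma^2(3+\log b).
\]

Write $Y$ as its radial truncation at modulus $R$ plus a remainder of modulus
$(|Y|-R)_+$. Given $X$, the $b$ samples are independent and identically
distributed. Bound the deviation of the truncated parts by their conditional
variance, and that of the remainders by the triangle inequality. Each entry of
$G-\nabla F(X)$ then has expected modulus at most
\[
 \frac{\sigma}{\sqrt b}\bigl(\sqrt{3+\log b}+2\bigr)
 \le(2+\sqrt3)\,\sigma\sqrt{\frac{\log(eb)}{b}} .
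\]
The nuclear norm is at most the sum of the moduli of the $d/2$ entries. Both
claims follow, since $(2+\sqrt3)/\sqrt2<8/3$.
\end{proof}

We now introduce the smoothed loss $\bar\Phi$ and the gain from smoothing $J$:
\begin{equation}\label{eq:J}
 \bar\Phi=\phi*\Phi,\qquad J=\phi*u-u\ge0,\qquad
 \bar\Phi=\Phi+c-J\quad\text{on }\{F<\infty\}.
\end{equation}
The inequality is the sub-mean property of $u$. The fourth lemma supplies the
integrability needed below.

\begin{lemma}\label{lem:int}
The function $\bar\Phi$ is finite and continuously differentiable, with
$\nabla\bar\Phi=\phi*\nabla\Phi$. For $k\ge1$, the expectations of $|\Phi|$,
$\|\nabla\Phi\|_1$ and $J$ at $\Gamma_k$ are finite and $O(k^2)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:pen}, $\Phi$ is bounded below. The sub-mean property gives
$\bar\Phi(\Gamma_0)\le\Phi(\Gamma_0)+c$, so $\phi*|\Phi|$ is finite at
$\Gamma_0$. Translates of $\phi$ are comparable, locally uniformly in the
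shift. Hence $\bar\Phi$ is finite and continuous everywhere.

Lemma~\ref{lem:batch} and the bound $\|\nabla\Lambda(x)\|_F\le2\|x\|_F$ give
$(\phi*\|\nabla\Phi\|_1)(x)=O(1+\|x\|_F)$. So $\phi*\nabla\Phi$ is continuous
for the same reason. Since $\Phi\in W^{1,1}_{\mathrm{loc}}$, Fubini's theorem
shows that it is the weak gradient of $\bar\Phi$, and therefore the classical
one. It follows that $|\bar\Phi(x)|=O(1+\|x\|_F^2)$.

The steps are bounded, so $\Gamma_k$ and $\Gamma_k-\xi_{k-1}$ have second
moments $O(k^2)$. Conditioning on $\Gamma_k-\xi_{k-1}$ gives the claims for
$|\Phi|$ and $\|\nabla\Phi\|_1$. The claim for $J$ follows from \eqref{eq:J}.
\end{proof}

The fifth lemma is the central estimate. It bounds the gradient discrepancy
$\nabla J=\nabla\Phi-\nabla\bar\Phi$ by the gain $J$ itself.

\begin{lemma}\label{lem:gain}
If $X$ has a regular density $\nu$ and $\E J(X)<\infty$, then
\[
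 \E\|\nabla J(X)\|_F\le\frac{2(d+1)}{r}\,\E J(X).
\]
\end{lemma}

\begin{proof}
Let $h(t)=\Pr(\|\xi_0\|_F>t)=e^{-t/r}\sum_{j<d}(t/r)^j/j!$. Averaging
\eqref{eq:jensen} over $R=\|\xi_0\|_F$ gives $J=g*\mu$ almost everywhere, where
\[
 g(x)=\int_{\|x\|_F}^\infty\frac{h(t)}{\omega_dt^{d-1}}\,dt,\qquad
 \|\nabla g(x)\|_F=\frac{h(\|x\|_F)}{\omega_d\|x\|_F^{d-1}} .
\]
The kernel $g$ is nonnegative and belongs to $W^{1,1}(\R^d)$. We claim that for
every $y\in\R^d$,
\begin{equation}\label{eq:kernel}
 I_1:=\int\|\nabla g(x-y)\|_F\,\nu(x)\,dx\le\frac{2(d+1)}r\,I_0,\qquad
 I_0:=\int g(x-y)\,\nu(x)\,dx .
\end{equation}

Let $\bar\nu(t)$ be the mean of $\nu$ over the sphere of radius $t$ about $y$.
Regularity implies that $\bar\nu$ is bounded and $\log\bar\nu$ is
$1/r$-Lipschitz. In polar coordinates,
\[
 I_1=\int_0^\infty h(t)\bar\nu(t)\,dt<\infty,\qquad
 I_0=\int_0^\infty h(t)\,t\int_0^1\bar\nu(at)\,a^{d-1}\,da\,dt .
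\]
For $0<a\le1$ we have
$\bar\nu(at)\ge e^{-(1-a)t/r}\bar\nu(t)\ge a^{t/r}\bar\nu(t)$. Therefore
\[
 I_0\ge\int_0^\infty h(t)\bar\nu(t)\frac{t}{d+t/r}\,dt
 =rI_1\,\E\frac{W}{rd+W},
\]
where $W$ has density $h\bar\nu/I_1$ on $(0,\infty)$. Both $e^{t/r}h(t)$ and
$e^{t/r}\bar\nu(t)$ are nondecreasing. Thus $W$ has a nondecreasing likelihood
ratio with respect to an exponential variable $W_0$ of mean $r/2$, and so it
stochastically dominates $W_0$. By Cauchy--Schwarz,
\[
 \E\frac{W}{rd+W}\ge\E\frac{W_0}{rd+W_0}
 \ge\frac{(\E W_0)^2}{\E[W_0(rd+W_0)]}=\frac1{2(d+1)} .
\]
This proves \eqref{eq:kernel}.

Integrating \eqref{eq:kernel} against $\mu(dy)$ gives
\[
 \int(\|\nabla g\|_F*\mu)\,\nu\,dx\le\frac{2(d+1)}r\,\E J(X)<\infty .
\]
In particular, $\|\nabla g\|_F*\mu$ is locally integrable. By Fubini's theorem,
$(\nabla g)*\mu$ is the weak gradient of $J$. It agrees almost everywhere with
the classical gradient, because $J$ is continuously differentiable on the open
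set $\{F<\infty\}$ of full measure. Hence
$\|\nabla J\|_F\le\|\nabla g\|_F*\mu$ almost everywhere, and the lemma follows.
\end{proof}

The last lemma is the descent inequality that takes the place of smoothness.

\begin{lemma}\label{lem:descent}
Let $a_k=\E\Phi(\Gamma_k)$ and $m_k=\E\|\nabla\Phi(\Gamma_k)\|_1$. Then
$a_1\le F(\Gamma_0)+\mathcal E$, and for $k\ge1$,
\[
 a_{k+1}\le a_k-\frac\eta2m_k+\frac\eta8m_{k+1}+\mathcal E .
\]
\end{lemma}

\begin{proof}
Since $\Lambda(\Gamma_0)=0$, \eqref{eq:c} and \eqref{eq:J} give
$a_1=\bar\Phi(\Gamma_0)\le F(\Gamma_0)+\mathcal E$.

Fix $k\ge1$. Put $X=\Gamma_k$, $V=-\eta\NS(M_k)$ and
$\kappa=1/(2d+2)\le1/10$. Lemma~\ref{lem:ns} gives $\|V\|_\infty\le\eta$, and
hence $\|V\|_F\le\sqrt n\,\eta=\kappa r$. Because $\xi_k$ is independent of
$(X,V)$, we have $a_{k+1}=\E\bar\Phi(X+V)$.

For $t\in[0,1]$ and $y\in\R^d$, regularity of $\phi$ gives
\[
 |\phi(y-X-tV)-\phi(y-X)|
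 \le\kappa\int_0^1\phi(y-X-aV)\,da
 \le(e^\kappa-1)\,\phi(y-X-V).
\]
Here $e^\kappa-1\le\frac18$. By Lemma~\ref{lem:int},
\[
 \|\nabla\bar\Phi(X+tV)-\nabla\bar\Phi(X)\|_1
 \le\tfrac18\,\E\bigl[\|\nabla\Phi(\Gamma_{k+1})\|_1\bigm|X,V\bigr].
\]
Integrate along the segment from $X$ to $X+V$, take expectations, and then
substitute \eqref{eq:J}:
\begin{align*}
 a_{k+1}
 &\le\E\bigl[\bar\Phi(X)+\langle\nabla\bar\Phi(X),V\rangle\bigr]
   +\frac\eta8m_{k+1}\\
 &=a_k+c+\E\langle\nabla\Phi(X),V\rangle
   -\E\bigl[J(X)+\langle\nabla J(X),V\rangle\bigr]+\frac\eta8m_{k+1}.
\end{align*}
The expectation containing $J$ is nonnegative, since Lemma~\ref{lem:gain} gives
\[
 \E|\langle\nabla J(X),V\rangle|\le\kappa r\,\E\|\nabla J(X)\|_F\le\E J(X).
\]

It remains to bound the linear term. Let
$Z=M_k-\nabla\Phi(X)=G_k-\nabla F(X)$. By Lemma~\ref{lem:ns},
\[
 \langle\nabla\Phi(X),V\rangle\le-\frac\eta2\|M_k\|_1+\eta\|Z\|_1
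 \le-\frac\eta2\|\nabla\Phi(X)\|_1+\frac{3\eta}2\|Z\|_1 .
\]
Lemma~\ref{lem:batch} and $r\ge2d\eta$ give
$\frac{3\eta}2\E\|Z\|_1\le2T\sqrt{\log(eb)/b}$. Together with \eqref{eq:c},
this proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stoch}]
Let $\theta=1-1/K$, $\bar a=\E\Phi(\Gamma_\tau)$ and
$\bar m=\E\|\nabla\Phi(\Gamma_\tau)\|_1$. The following series converge
absolutely by Lemma~\ref{lem:int}, and the law of $\tau$ gives
\[
 \sum_{k\ge1}\theta^k(a_{k+1}-a_k)=\bar a-a_1,\qquad
 \sum_{k\ge1}\theta^km_k=\theta K\bar m,\qquad
 \sum_{k\ge1}\theta^km_{k+1}\le K\bar m .
\]
Multiply the inequality of Lemma~\ref{lem:descent} by $\theta^k$ and sum over
$k\ge1$. Since $\sum_{k\ge1}\theta^k=K-1$ and $\theta/2-1/8\ge1/4$, we get
\[
 \bar a+\frac{\eta K}{4}\,\bar m\le F(\Gamma_0)+K\mathcal E .
\]
This implies \eqref{eq:loss}, because $F\le\Phi$. With Lemma~\ref{lem:pen} it
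also gives
\[
 \frac\lambda2\,\E\Lambda(\Gamma_\tau)
 +\frac{\eta K}8\,\E\|\grad F(\Gamma_\tau)\|_1\le D+K\mathcal E,
\]
which proves \eqref{eq:grad} and \eqref{eq:feas}.

The stated parameters satisfy $K\mathcal E\le\gamma$, $D+K\mathcal E\le H$ and
$\eta K\ge8H/\epsilon$. The bounds on the gradient and the loss follow, and
$\E\Lambda(\Gamma_\tau)\le\delta^2/3$. Finally,
$\|\Gamma^\dagger\Gamma-\I_n\|_F=\sqrt{\Lambda^2+2\Lambda}$ is a concave
increasing function of $\Lambda$. Its expectation at $\Gamma_\tau$ is therefore
at most $\sqrt{\delta^4/9+2\delta^2/3}\le\delta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:circle}}\label{app:circle}

The next lemma is a form of the Bernstein--Szeg\H{o} inequality. We include
the classical interpolation argument because the algorithm needs the nodes.

\begin{lemma}\label{lem:szego}
Let $\psi$ be a vector-valued polynomial of degree at most $S$, with $S\ge1$
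and $\psi(1)\ne0$. Suppose that
\[
 \frac{d}{dt}\log\|\psi(e^{\ii t})\|^2\Big|_{t=0}=S\tan\alpha,
 \qquad0<\alpha<\pi/2 .
\]
Then some solution of $z^S=e^{2\ii\alpha}$ satisfies
$\|\psi(z)\|^2\ge(1+\tan^2\alpha)\|\psi(1)\|^2$.
\end{lemma}

\begin{proof}
Put $\omega=e^{2\ii\alpha}\ne1$, and let $z_0,\dots,z_{S-1}$ be the solutions
of $z^S=\omega$. For a scalar polynomial $f$ of degree at most $S$, the
function $f(z)/((z-1)^2(z^S-\omega))$ is $O(|z|^{-2})$ at infinity. Its
residues therefore sum to zero. Since $(z-1)^2=-z|z-1|^2$ on the unit circle,
this says that
\[
 \sum_j\frac{f(z_j)}{S\omega|z_j-1|^2}
 =\frac{f'(1)}{1-\omega}-\frac{Sf(1)}{(1-\omega)^2}.
\]
Multiplying by $-(1-\omega)^2/S$ gives
\begin{equation}\label{eq:interp}
 \sum_jc_jf(z_j)=f(1)+\frac{\omega-1}{S}f'(1),\qquad
 c_j=\frac{|\omega-1|^2}{S^2|z_j-1|^2}>0 .
\end{equation}
The choice $f=1$ shows that $\sum_jc_j=1$.

Now take $f(z)=\psi(1)^\dagger\psi(z)/\|\psi(1)\|^2$. Then $f(1)=1$, and the
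hypothesis reads $2\operatorname{Re}(\ii f'(1))=S\tan\alpha$. Multiply
\eqref{eq:interp} by $e^{-\ii\alpha}$ and take real parts:
\[
 \max_j|f(z_j)|
 \ge\operatorname{Re}\Bigl(e^{-\ii\alpha}+\frac{2\ii\sin\alpha}{S}f'(1)\Bigr)
 =\cos\alpha+\sin\alpha\tan\alpha=\sqrt{1+\tan^2\alpha}.
\]
The lemma follows from $|f(z)|\le\|\psi(z)\|/\|\psi(1)\|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:circle}]
Suppose that $\Gamma=\Gamma_k$ is feasible and has finite loss, and let
$G,A,Q,\alpha$ be as in Algorithm~\ref{alg:circle}. Every candidate point is a
unitary matrix times $\Gamma$, so it is feasible. For any orthogonal projector
$Q'$,
\begin{equation}\label{eq:slope}
 \frac{d}{dt}F\bigl(\Gamma+(e^{\ii t}-1)Q'\Gamma\bigr)\Big|_{t=0}
 =\operatorname{Re}\tr(\ii Q'\Gamma G^\dagger)=-\tr(Q'A).
\end{equation}
By (P1), $F(e^{\ii t}\Gamma)=F(\Gamma)$, so the choice $Q'=\I_p$ gives
$\tr A=0$. Hence $a:=\tr(QA)=\frac12\|A\|_1$. Direct multiplication gives
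\[
 \grad F(\Gamma)=\bigl(\I_p-\tfrac12\Gamma\Gamma^\dagger\bigr)
 (G\Gamma^\dagger-\Gamma G^\dagger)\,\Gamma .
\]
The outer factors have operator norm at most one, so
$\|\grad F(\Gamma)\|_1\le2\|A\|_1=4a$.

If $a=0$, then $Q=0$, the gradient vanishes and \eqref{eq:onestep} is trivial.
Otherwise consider
\[
 \psi(z)=\bigotimes_{i=1}^N\Psi\bigl(\Gamma+(z-1)Q\Gamma;B_i\bigr).
\]
By (P1) this is a polynomial of degree at most $S=NT$, and
$\log\|\psi(z)\|^2=-NF(\Gamma+(z-1)Q\Gamma)$. By \eqref{eq:slope}, the
derivative in Lemma~\ref{lem:szego} equals $Na=S\tan\alpha$. The nodes of that
lemma are the points $z_j$ of the algorithm. Therefore
\[
 N\bigl(F(\Gamma_k)-F(\Gamma_{k+1})\bigr)\ge\log(1+a^2/T^2),
\]
which proves \eqref{eq:onestep}. By induction all iterates are feasible and
have finite loss.

Put $x_k=\|\grad F(\Gamma_k)\|_1/(4T)$. Summing \eqref{eq:onestep} gives
$\sum_{k\ge0}\log(1+x_k^2)\le N(F(\Gamma_0)-F^*)$, so $x_k\to0$. Since
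$\log(1+x^2)\ge(\log2)\min\{x,1\}^2$, Cauchy--Schwarz yields
\[
 \frac1K\sum_{k=0}^{K-1}\min\{x_k,1\}
 \le\sqrt{\frac{N(F(\Gamma_0)-F^*)}{K\log2}} .
\]
This gives \eqref{eq:rate}, because $4/\sqrt{\log2}<5$. The last assertion
follows from \eqref{eq:rate} and $F^*\ge0$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Ablin and Peyr\'e(2022)]{ablin}
P.~Ablin and G.~Peyr\'e. Fast and accurate optimization on the orthogonal
manifold without retraction. \emph{AISTATS}, 2022.

\bibitem[Abrudan et~al.(2009)]{abrudan}
T.~Abrudan, J.~Eriksson, and V.~Koivunen. Conjugate gradient algorithm for
optimization under unitary matrix constraint. \emph{Signal Processing}, 89,
2009.

\bibitem[Adhikary et~al.(2020)]{adhikary}
S.~Adhikary, S.~Srinivasan, G.~Gordon, and B.~Boots. Expressiveness and
learning of hidden quantum Markov models. \emph{AISTATS}, 2020.

\bibitem[Ben-Dov and Chen(2025)]{bendov}
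M.~Ben-Dov and J.~Chen. Regularized second-order optimization of
tensor-network Born machines. arXiv:2501.18691, 2025.

\bibitem[Chaudhuri et~al.(2011)]{chaudhuri}
K.~Chaudhuri, C.~Monteleoni, and A.~D. Sarwate. Differentially private
empirical risk minimization. \emph{JMLR}, 12, 2011.

\bibitem[Grohs and Nobile(2026)]{grohs}
P.~Grohs and D.~Nobile. Is variational Monte Carlo robust? Sharp moment
thresholds and heavy-tailed stochastic optimization. arXiv:2606.26009, 2026.

\bibitem[H\"ormander(1994)]{hormander}
L.~H\"ormander. \emph{Notions of Convexity}. Birkh\"auser, 1994.

\bibitem[H\"ubler et~al.(2026)]{hubler}
F.~H\"ubler, T.~Pethick, and S.~Sra. Free heavy-tailed lunch for Muon: A
theoretical justification of empirical success. arXiv:2606.14560, 2026.

\bibitem[Jordan et~al.(2024)]{jordan}
K.~Jordan, Y.~Jin, V.~Boza, J.~You, F.~Cesista, L.~Newhouse, and J.~Bernstein.
Muon: An optimizer for hidden layers in neural networks. Blog post, 2024.

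\bibitem[Lei and Jordan(2017)]{leijordan}
L.~Lei and M.~I. Jordan. Less than a single pass: Stochastically controlled
stochastic gradient. \emph{AISTATS}, 2017.

\bibitem[Li and Tsuchiya(2026)]{litsuchiya}
M.~Li and T.~Tsuchiya. Muon with finite Newton--Schulz: The smoothing benefit
in nonsmooth nonconvex optimization. arXiv:2608.26288, 2026.

\bibitem[Li et~al.(2026)]{imuon}
Y.~Li, B.~L. Pandey, R.~Sah, A.~Han, C.~Mostajeran, P.~Jawanpuria, and
B.~Mishra. iMuon: Intrinsic spectral optimization on Riemannian matrix
manifolds. arXiv:2605.09238, 2026.

\bibitem[Monras et~al.(2010)]{monras}
A.~Monras, A.~Beige, and K.~Wiesner. Hidden quantum Markov models and
non-adaptive read-out of many-body states. arXiv:1002.2337, 2010.

\bibitem[Nakanishi et~al.(2020)]{nakanishi}
K.~M. Nakanishi, K.~Fujii, and S.~Todo. Sequential minimal optimization for
quantum-classical hybrid algorithms. \emph{Physical Review Research}, 2, 2020.

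\bibitem[Nesterov and Spokoiny(2017)]{nesterov}
Y.~Nesterov and V.~Spokoiny. Random gradient-free minimization of convex
functions. \emph{Foundations of Computational Mathematics}, 17, 2017.

\bibitem[Ning(2026)]{ning}
N.~Ning. Newton--Schulz retraction-based inference enables hidden quantum
Markov models to outperform classical HMMs. arXiv:2608.06554, 2026.

\bibitem[Peng et~al.(2026)]{peng}
H.~Peng, H.~Wang, and Y.~Yu. Convergence of practical Muon with finite
Newton--Schulz iterations and Nesterov momentum. arXiv:2609.39595, 2026.

\bibitem[Solonko et~al.(2026)]{solonko}
M.~Solonko, A.~Molozhavenko, and M.~Rakhuba. Muon on the Stiefel manifold
admits an exact closed-form update. arXiv:2608.06218, 2026.

\bibitem[Srinivasan et~al.(2018)]{srinivasan}
S.~Srinivasan, G.~Gordon, and B.~Boots. Learning hidden quantum Markov models.
\emph{AISTATS}, 2018.

\bibitem[Su and Huang(2026)]{suhuang}
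Y.~Su and W.~Huang. An inexact Riemannian gradient descent algorithm on the
Stiefel manifold with one Newton--Schulz iteration. arXiv:2608.22774, 2026.

\bibitem[Szeg\H{o}(1928)]{szego}
G.~Szeg\H{o}. \"Uber einen Satz des Herrn Serge Bernstein. \emph{Schriften der
K\"onigsberger Gelehrten Gesellschaft}, 5, 1928.

\bibitem[Yang and Lai(2026)]{yanglai}
K.~Yang and L.~Lai. Manifold constrained steepest descent for smooth and
closed-set optimization. arXiv:2601.21487, 2026.

\bibitem[Yuan et~al.(2026)]{yuan}
Z.~Yuan, L.~Sun, and G.~Yuan. Recursive gradient retraction methods for
stochastic nonconvex optimization on Stiefel manifolds. arXiv:2610.19944, 2026.

\bibitem[Zeng et~al.(2026)]{zeng}
Y.~Zeng, Q.~Deng, D.~Ge, and Y.~Ye. Infeasible momentum orthogonalized methods
for optimization on the Stiefel manifold. arXiv:2610.41406, 2026.

\bibitem[Zhang and Lin(2026)]{zhanglin}
J.~Zhang and T.~Lin. Tight complexity of Muon under heavy-tailed noise.
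arXiv:2605.18528, 2026.

\end{thebibliography}
\end{document}
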